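# The Delay Cost of Continuity in Coded P2P Streaming without Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server streams at rate $R<1$ to $n$ peers, each of which uploads one packet per time slot. At most $K$ peers in total leave for good, at times chosen by an adversary, and the others must still decode every packet on time. The schedule and the code are fixed in advance, so nothing is repaired or retransmitted. For uncoded streaming with redundant links, Bojja Venkatakrishnan and Viswanath found that continuity costs an extra delay of order $R/(1-R)$. They asked what source coding and network coding would change.

We determine the extra delay, up to constant factors, for source coding and for fixed linear network coding. We assume that $K$ is constant, the server uploads $2K+2$ packets per slot, downloads are unrestricted, and $n$ is at least a polynomial in $m=1/(1-R)$. If only the server codes, the optimal delay is $\log_2 n+\Theta(m)$ as $m\to\infty$. If the peers send fixed linear combinations, it is $\log_2 n+\Theta(\log m)$. In our code, the continued silence of a departed peer causes a cancellation that turns data packets into parity packets. Permanence is essential: a fixed linear code that must also survive one isolated packet loss again needs extra delay $\Omega(m)$.

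## 1 Introduction

In peer-to-peer (P2P) live streaming, a server with little bandwidth relies on its $n$ viewers to pass each packet on. If a peer uploads one packet per slot, the number of peers holding a packet can only double in each slot, so a delay of about $\log_2 n$ is unavoidable. Peers also leave without warning, and protecting playback against this takes spare capacity. At rate $R$, a peer has a spare slot only once in every
$$m=\frac1{1-R}$$
slots on average.

Bojja Venkatakrishnan and Viswanath [1] studied the delay that this protection costs. They send uncoded substreams over trees with redundant links and obtain a steady-state delay of at most $\log_2 n+\log_2(1-R)+2R/(1-R)+O(1)$. Their converse for such schemes contains the term $R/(2(1-R))$. They propose that a term of this order is inherent in continuous playback, and they close by asking how multiple description coding (MDC) and network coding affect the tradeoff.

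There is reason to expect that coding does not help. On a single link, recovering an erased packet at rate $R$ takes $R/(1-R)$ slots [2], because the receiver has to wait for enough parity. The usual remedy is to detect the loss and change what is sent. We show that this expectation is correct for source coding and wrong for network coding, even when no peer ever changes its behavior.

### 1.1 Our Results

All three theorems refer to the model of Section 2. There are at most $K\ge1$ permanent departures in total and no arrivals. The server uploads $2K+2$ packets per slot, downloads are unrestricted, and $1/2\le R<1$. In a *linear* scheme every peer sends predetermined linear combinations on a predetermined schedule. In a *source-coded* scheme the server may use any code, and the peers copy symbols on a predetermined schedule. We write $c_K$ for a sufficiently large constant depending only on $K$.

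**Theorem 1.** *For $n\ge c_Km^8$ there is a linear scheme with delay at most $\log_2 n+c_K\log_2 m$. Its field size depends only on $K$ and $R$.*

The extra delay is thus logarithmic in the time between spare slots. No linear scheme improves on this order, whatever its field, packet length or schedule.

**Theorem 2.** *For $n\ge c_Km$, every linear scheme has delay at least*
$$\log_2 n+\log_2 m-\log_2\log_2 m-c_K .$$

Without coding at the peers, the cost is exponentially larger.

**Theorem 3.** *For $n\ge c_Km^2$, every source-coded scheme has delay at least*
$$\log_2 n-\log_2 m+Km/2-c_K,$$
*and some source-coded scheme has delay at most $\log_2 n+c_Km$. The lower bound also holds for linear schemes that are required to tolerate the loss of any $K$ individual packets sent by peers.*

For $K=1$, this lower bound has the same three terms as the converse of [1], including the coefficient $1/2$. It applies to any code at the server, so it covers MDC when the full stream must be recovered.

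Our model differs from that of [1], which counts hops in a flow model, repairs the overlay, and allows arrivals and repeated departures at the price of a few lost packets. We count packet transmission times and allow neither loss nor repair, but we bound the total number of departures. Theorem 1 does not contradict the converse of [1], which assumes uncoded substreams.

### 1.2 Related Work

| Protection | Disturbance | Extra delay | Reference |
|---|---|---|---|
| Redundant links and repair (flow model) | Departures | $\Theta(m)$ | [1] |
| Source coding, no repair | $K$ departures | $\Theta(m)$ | **Theorem 3** |
| Fixed linear code, no repair | $K$ isolated losses | $\Omega(m)$ | **Theorem 3** |
| Fixed linear code, no repair | $K$ departures | $\Theta(\log m)$ | **Theorems 1, 2** |

*Table 1. Delay beyond the logarithmic term in $n$, for constant $K$ and large $n$.*

Without departures, delay $\log_2 n+O(1)$ is achievable at full rate [3]. MDC over several trees was used in [4], [5], and a network-coded overlay that contains the effect of failures was analyzed in [6]. Linear codes that stay unchanged under failures are the static solutions of Koetter and Médard [7]; see also [8] on instantaneous recovery. The results of [6]–[8] concern the rate that survives a failure, rather than the deadlines of individual packets.

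Deadlines are the subject of streaming codes, beginning with Martinian and Sundberg [2]. Extensions cover parallel links with outages [9] and networks that lose rank in bursts [10]. In these works the channel is given and the code is designed at its two ends. Our proof of Theorem 3 combines the idea behind the bound of [2] with the doubling bound. Feedback is known to improve the tradeoff between rate and delay [11], [12]. To our knowledge, obtaining this benefit from a fixed linear network code is new.

The construction uses three standard tools: echo waves on trees [13], pairs of binary trees with disjoint interiors [4], [14], and parallel classes of lines in an affine plane.

## 2 System Model

Time is divided into slots $t=1,2,\dots$. A packet is a vector in $\mathbb F^q$, where the scheme chooses the finite field $\mathbb F$ and the length $q$. At the start of slot $t$ the server holds the first $\lfloor Rt\rfloor$ source packets, denoted $X_t$. In each slot the server sends at most $s=2K+2$ packets and each peer sends at most one. Each transmission has one recipient, who can use it from the next slot on. Any two peers may communicate, and a peer may receive any number of packets in a slot.

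The sender, recipient and slot of every transmission are fixed in advance. We consider two classes of schemes.

- **Linear.** Each packet is a fixed linear function of the symbols that its sender received earlier, or of $X_t$ if the sender is the server. A packet that fails to arrive is read as zero.
- **Source-coded.** The server sends arbitrary fixed functions of $X_t$. Each symbol position in a peer's packet is assigned in advance to one symbol emitted by the server. The peer fills it if it has received that symbol and leaves it blank otherwise.

A peer that departs sends nothing from some slot on. A scheme has *delay $D$* if, for every choice of at most $K$ peers and their departure slots, every other peer can compute $X_{t-D}$ at the end of every slot $t$. As in [7], decoding may depend on the failure pattern, but the rules for transmitting may not. In our construction a header of five coding coefficients, as in [15], gives the decoder all it needs.

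## 3 Overview of the Structure

A peer that has lost a packet needs one more equation about old data. Instead of waiting for a spare slot, it could take the slot of a new packet $z$, recover $z$ by taking the slot of a later packet, and so on. It would stay one packet behind for a long time, but no individual packet would be very late.

This exchange must begin only after the loss, and a fixed linear code cannot test for a loss. We use cancellation instead. The peer is sent $z+M$, where $M$ is normally a combination of packets that it already has. After a departure, $M$ acquires the additional term $-(z+p)$, where $p$ is a checksum of old data. The peer then learns $p$ in place of $z$.

**Trees.** Let $k>4K$ be a prime. The *heap* on an ordered list is the binary tree in which item $a$ has children $2a+1$ and $2a+2$, when these exist, counting from zero. The heaps on a list and on its reversal have disjoint sets of inner nodes. Since $k$ is odd, every inner node of the heap on $k$ items has exactly two children.

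**Blocks.** Let $\Omega=\mathbb Z_k^3$, and let $\alpha(b)$ be the first coordinate of $b\in\Omega$. The *blocks* of *slope* $\lambda\in\mathbb Z_k$ are the sets
$$\{(a,\ y+\lambda a,\ w):a\in\mathbb Z_k\},\qquad y,w\in\mathbb Z_k .$$
Two distinct points *meet* at slope $\lambda$ if they share a block of that slope. This happens for exactly one slope if their third coordinates agree and their first coordinates differ. Otherwise it never happens.

**Property 1.** *(i) Each slope partitions $\Omega$ into $k^2$ blocks. (ii) Two distinct points meet at no more than one slope, and if they meet, their values of $\alpha$ differ. (iii) Each point meets fewer than $k^2$ others.*

**Clusters.** Most peers are *members* of clusters. A cluster has $k^6$ members, named $v=(v_1,v_2)\in\Omega^2$. For a *direction* $d\in\{1,2\}$ and a point $b\in\Omega$, the *line* $b$ consists of the members with $v_d=b$. A slope divides each line into $k^2$ *groups*, according to the block containing the other coordinate $v_{3-d}$. We order each group by $\alpha(v_{3-d})$. A member's position in its group therefore does not depend on the slope.

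Let $N$ be the number of groups of one direction and slope, summed over all clusters. There are $kN$ members. The other $O_K(N)$ peers are *guests*. They staff $K+1$ disjoint *crews*, which support the clusters in turn.

**Frames.** The stream is cut into *epochs* of $J=\lfloor k/4K\rfloor$ *frames*, numbered $0,\dots,J-1$. A frame has $8K$ *lanes* $(d,\ell)$, with $d\in\{1,2\}$ and $0\le\ell<4K$. Lane $(d,\ell)$ of frame $j$ uses the groups of direction $d$ and slope $4Kj+\ell$. Let $S_j(b)$ be the set of points that meet $b$ at a slope used in frames $0,\dots,j-1$.

Each lane carries its own four data packets $x,z,g,h$. It also has a *checksum* $p$, which is a linear combination of the data in the earlier frames of the epoch. The coefficients are chosen in Section 5. In the last $B$ frames of each epoch all data packets are zero.

Each frame has a *label* $(i_1,i_2,i_3)\in\{0,\dots,K\}^3$, and the labels cycle through all $(K+1)^3$ values. Crew $i_3$ serves the frame. Lane $(d,\ell)$ is *armed* if $\ell<4i_d$. An armed lane is tuned to respond to exactly $i_d$ departures.

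## 4 Algorithm

The following procedures run for every lane of every frame, and in every cluster. We take $q=1$ and work over a finite field $\mathbb F$ of characteristic $k$.

### 4.1 Delivery

A *pipeline* is a set of guests that accepts one packet per slot from the server and copies it to any $2N$ prescribed members. Put $a=\lceil\log_2 2N\rceil$. One guest receives the packet, the number of holders doubles for $a$ slots, and in one further slot the holders send it to the recipients. A role that transmits in $i$ consecutive slots is shared among $i$ guests, chosen according to the starting slot modulo $i$. No guest then transmits twice in one slot, and the pipeline needs at most $2^{a+1}-1<8N$ guests.

Each crew has $K+1$ disjoint pipelines per direction, numbered $0,\dots,K$. The server puts the five packets
$$x,\quad z,\quad g,\quad h,\quad \zeta=z+p$$
into each pipeline of the lane's direction. In every group, each of these packets is delivered to the member that first uses it below. That member adds its $K+1$ copies with weights $\omega_0,\dots,\omega_K$, where $\omega_0=1-\omega_1-\dots-\omega_K$, and uses the sum in place of the packet.

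We choose $(\omega_1,\dots,\omega_K)$ to avoid the zeros of all nonzero polynomials of degree at most two over $\mathbb Z_k$. There are finitely many such polynomials, so this is possible in some finite extension $\mathbb F_0$ of $\mathbb Z_k$. The field $\mathbb F$ will be an extension of $\mathbb F_0$.

### 4.2 Probe and Echo

Consider a group in line $b$, arranged as a heap. Its root forms the *probe*
$$E_b=x+\alpha(b)\zeta,$$
which is forwarded down the heap. The packets $g$ and $h$ are broadcast among the leaves only, using the heaps on the list of leaves and on its reversal.

Each node has a fixed *tag*, a nonzero $\mathbb Z_k$-combination of $g$ and $h$. The tags of two siblings are linearly independent and sum to their parent's tag. To construct them, work from the top: give one child any tag independent of its parent's, and give the other child the difference.

Every node now sends an *echo* to its parent. A leaf sends its copy of the probe plus its tag. An inner node sends the sum of its children's echoes minus its own copy of the probe. If nobody is missing, each echo equals the probe plus the sender's tag. Every inner node then learns $g$ and $h$ from its children, so the echoes also deliver data.

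### 4.3 Switch

For each lane and line, each crew has a *collector* and a *mixer*. Each is the root of its own heap of $k^2$ guests. Every guest in such a heap also serves at most one outside recipient, so the root can reach any $k^2$ recipients.

The collector of line $b$ receives the echoes of the line's $k^2$ group roots and forms their sum $\Sigma_b$. It sends $\Sigma_b$ to the mixers of the lines in $S_j(b)$, in the same cluster and direction. In an armed lane, the mixer of line $b$ forms
$$M_b=\frac1{i_d}\sum_{b'\in S_j(b)}\frac{\Sigma_{b'}}{\alpha(b')-\alpha(b)} .\tag{1}$$
The denominators are nonzero by Property 1. In an unarmed lane, $M_b=0$.

The mixer sends $M_b$ to one member of every group in its line. That member forms
$$Z=z+M_b$$
and broadcasts it in the group. It is the root of the group's heap if $\ell$ is even, and of the reversed heap if $\ell$ is odd.

We call the members' transmissions in Sections 4.2 and 4.3 *lane transmissions*. In Section 4.2 a member makes at most three per lane. It forwards $Z$ at most twice in any two consecutive lanes of one direction. This gives the following.

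**Property 2.** *A member makes at most $32K$ lane transmissions per frame. Its roles are the same in every frame, and only the recipients change.*

### 4.4 Serving the Guests

Divide the guests evenly into $N$ batches and the members evenly into $K+1$ classes. For each data packet, each batch and each $r\in\{0,\dots,K\}$, pipeline $r$ also delivers the packet to a member of class $r$, who copies it to the batch. Within each epoch, these *relay duties* are spread evenly over the class.

Every guest thus gets every data packet along $K+1$ routes with disjoint intermediate peers. At least one route survives.

### 4.5 Scheduling

For an integer $\Lambda$, put
$$\beta=K\Lambda+\binom{2K+2}{2}+2K,\qquad B=(\beta+1)(K+1)^3 .\tag{2}$$
The next proposition is proved in the Appendix.

**Proposition 1.** *There are $k=O_K(m\log m)$ and $\Lambda=O_K(\log m)$ such that, for $n\ge c_Km^8$, the procedures above can be scheduled at rate $R$ within the upload limits, with the following properties.*

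*(i) All lane transmissions of a frame precede all lane transmissions of any frame that is $\Lambda$ or more frames later.*

*(ii) Within $\log_2 n+O_K(\log m)$ slots of a packet's arrival at the server, all transmissions are complete for its frame, all earlier frames and the next $B$ frames.*

## 5 Proof of Theorem 1

Fix a pattern of at most $K$ departures, a member $v$ that never departs, and an epoch. A member has *failed by frame $j$* if it has omitted a lane transmission of that frame or of an earlier one, possibly in an earlier epoch. Define
$$n_d(j)=\#\{u\text{ in the cluster of }v:\ u\text{ has failed by frame }j,\ u_d\in S_j(v_d)\}.$$
Within the epoch, $n_d(j)$ is nondecreasing and at most $K$.

A member is *silent* in a lane if it does not send its echo. For a given lane, let $\mu_b$ count the silent members of line $b$ that have no silent proper ancestor in their heap.

**Proposition 2.** *Suppose that all weighted sums in Section 4.1 equal the intended packets. Then $\Sigma_b\equiv-\mu_bE_b$ modulo $g,h$.*

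*Proof.* Consider a node with no silent proper ancestor, and let $\mu$ count the topmost silent nodes in its subtree. We show by induction from the leaves that its echo is $(1-\mu)E_b$ modulo $g,h$.

If the node is silent, its echo is zero and $\mu=1$. Otherwise it holds $E_b$: its ancestors all send their echoes later, so they were present to forward the probe. If it is a leaf, its echo is congruent to $E_b$. If it is an inner node whose children have counts $\mu'$ and $\mu''$, the coefficient is $(1-\mu')+(1-\mu'')-1=1-\mu$.

Summing over the $k^2$ roots gives the coefficient $k^2-\mu_b$, which equals $-\mu_b$ in $\mathbb F$. ∎

Call a lane *damaged* if some member of $v$'s group omits a transmission of that lane.

**Proposition 3.** *In an undamaged lane $(d,\ell)$ of frame $j$, the member $v$ learns $g$ and $h$. Given these, its other two equations are of one of two kinds.*

- *Open: together with $p$, they determine $x$ and $z$.*
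- *Switched: they are equivalent to $p$ and one nonzero combination of $x$ and $z$.*

*The lane can be switched only if it is armed and $i_d\le n_d(j)$. It is switched if it is armed, no guest of its crew departs, and $\sum_{b'\in S_j(v_d)}\mu_{b'}=i_d$.*

*Proof.* Regard $\omega_1,\dots,\omega_K$ as variables. Every route from the server passes through exactly one weighting step, so all coefficients in the lane are affine functions of these variables over $\mathbb Z_k$. Since the lane is undamaged, $v$ obtains scalar multiples of $g$ and $h$, together with its group's probe and its group's $Z$. Modulo $g,h$, the last two are described by a $2\times3$ matrix $A$ acting on $(x,z,p)$.

One of the lane's $K+1$ pipelines has no departure. Specialize the weights by giving this pipeline weight one and the others weight zero. The multiples of $g$ and $h$ become $g$ and $h$, and Proposition 2 applies.

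Let $b=v_d$. Let $\nu$ be the sum of $\mu_{b'}$ over those $b'\in S_j(b)$ for which all transmissions are made on the route from collector $b'$ through mixer $b$ to $v$'s group. Then $0\le\nu\le n_d(j)$. Substitute $E_{b'}=E_b+(\alpha(b')-\alpha(b))\zeta$ into (1). In an armed lane this gives
$$Z\equiv z-\frac{\nu}{i_d}(z+p)\pmod{E_b,\ g,\ h}.$$
After a row operation, the specialized matrix is therefore
$$\begin{pmatrix}1&\alpha(b)&\alpha(b)\\0&1-\nu/i_d&-\nu/i_d\end{pmatrix}.\tag{3}$$
In an unarmed lane the second row is $(0,1,0)$. In all cases the rank is two. Since $k>K$, the minor on the columns $x,z$ vanishes only if the lane is armed and $\nu=i_d$ as integers.

The minors of $A$ and the scalars on $g,h$ are polynomials of degree at most two. Any of them that is nonzero under the specialization is nonzero at the actual weights, by the choice of those weights. So $v$ learns $g$ and $h$, and $A$ has rank two. If its minor on $x,z$ is nonzero, the lane is open. Otherwise its row space contains $(0,0,1)$ and the lane is switched. This case requires an armed lane with $i_d=\nu\le n_d(j)$.

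Finally, if the crew has no departure, all routes through it work and every weighted sum is correct. Then (3) holds at the actual weights, which proves the last assertion. ∎

Let $U_j$ be the space of values of the data in frames $0,\dots,j-1$ for which everything $v$ receives in the undamaged lanes of those frames is zero. For this definition we treat the zero padding as unknown data too. The dimension $\delta_j=\dim U_j$ is the number of equations that $v$ lacks.

**Choice of checksums.** We require that any $r$ checksums of frame $j$ have rank $\min(r,\delta_j)$ on $U_j$, for every $v$ and every departure pattern.

Suppose the earlier checksums have been chosen. Then $U_j$ is determined by specifying, for each earlier lane, either that it is damaged or its matrix $A$ over $\mathbb F_0$. So there are at most $(|\mathbb F_0|^6+1)^{8KJ}$ possible spaces $U_j$. For each space and each set of checksums, the requirement follows from the nonvanishing of one minor. That minor is a nonzero polynomial of degree at most $8K$ in the new coefficients. The product of all these minors has a nonzero value as soon as
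$$|\mathbb F|>8K\cdot2^{8K}\,(|\mathbb F_0|^6+1)^{8KJ}.$$
We fix such a field and choose the checksums frame by frame. Neither choice depends on $n$ or on the departures.

**Proposition 4.** *For every frame $j$, $\delta_j\le4(n_1(j)+n_2(j))$. If frame $j$ has at least $\delta_j$ switched lanes, then after that frame $v$ can decode all earlier frames of the epoch.*

*Proof.* Suppose frame $j$ has $\sigma_j$ switched lanes and $\phi_j$ damaged lanes. An element of $U_{j+1}$ restricts to an element of $U_j$ on which the $\sigma_j$ switched checksums vanish. Such elements form a space of dimension $\max(\delta_j-\sigma_j,0)$, which proves the second assertion.

Each of these elements extends uniquely over an open lane. It extends with one free parameter over a switched lane and with four over a damaged lane. Hence
$$\delta_{j+1}=\max(\delta_j,\sigma_j)+4\phi_j .\tag{4}$$

Direction $d$ has $4i_d$ armed lanes, and none of them is switched unless $i_d\le n_d(j)$. Thus $\sigma_j\le4(n_1(j)+n_2(j))$.

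Suppose lane $(d,\ell)$ is damaged by a member $u$. Then $u$ has failed by frame $j$, and $u_{3-d}$ meets $v_{3-d}$ at slope $4Kj+\ell$. By Property 1 they meet at no other slope. So $u$ is counted in $n_{3-d}(j+1)$ but not in $n_{3-d}(j)$, and the pair $(u,d)$ determines the lane. It follows that $n_1+n_2$ increases by at least $\phi_j$ from frame $j$ to frame $j+1$. The first assertion now follows from (4) by induction, starting from $\delta_0=0$. ∎

**Proposition 5.** *Among any $B$ consecutive frames of an epoch, some frame $j$ has exactly $4(n_1(j)+n_2(j))$ switched lanes.*

*Proof.* Call a frame *bad* in any of the following cases.

1. It is one of the $\Lambda$ frames beginning with the frame in which some member first fails.
2. Two distinct points among the coordinates of $v$ and of the departing members meet at one of its slopes.
3. The pair $(n_1,n_2)$ differs from its value in the preceding frame.

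In one epoch these cases account for at most $K\Lambda$, $\binom{2K+2}{2}$ and $2K$ frames, respectively. By (2), the $B$ frames contain $(K+1)^3$ consecutive frames none of which is bad. On this run $(n_1,n_2)$ is constant and every label occurs. Choose the frame $j$ in the run with $i_1=n_1$, $i_2=n_2$, and a crew $i_3$ that has no departure.

By case 1 and Proposition 1(i), every member that has failed by frame $j$ departed before the lane transmissions of frame $j$ began. It is therefore silent in every lane of the frame. This is where we use the permanence of departures. All other members omit nothing in the frame.

By case 2, no two failed members share a group, and none shares a group with $v$. So no lane is damaged, and $\sum_{b'\in S_j(v_d)}\mu_{b'}=n_d(j)=i_d$ in every lane of direction $d$. By Proposition 3, all $4(i_1+i_2)$ armed lanes are switched. ∎

*Proof of Theorem 1.* A frame that contains source data is followed by at least $B$ frames of the same epoch. By Propositions 4 and 5, every surviving member decodes it after one of the next $B$ frames. Surviving guests receive its packets directly, by Section 4.4. Proposition 1(ii) gives the delay bound. Every operation in Section 4 is linear and fixed in advance. ∎

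## 6 Rate-Delay Tradeoff of Source Coding

The same pipelines give the upper bound in Theorem 3.

**Proposition 6.** *For $n\ge c_Km^2$ there is a source-coded scheme with delay at most $\log_2 n+c_Km$.*

*Proof.* Put $\gamma'=8(K+1)$ and $\eta'=(2K+2)(\gamma'+1)$. In this proof let $k=\lceil m(K+\eta')\rceil$ and $N=\lfloor n/(k+\gamma')\rfloor$. Form $N$ groups of $k$ members. For $n\ge(k+\gamma')^2$, between $\gamma'N$ and $(\gamma'+1)N$ peers remain. They are guests, and they staff $K+1$ pipelines.

The server encodes each block of $k-K$ packets into $k$ packets with a Reed–Solomon code. Every pipeline delivers coded packet $i$ to member $i$ of every group. If any copy arrives, that member copies it to the rest of its group. Some pipeline is intact, so a surviving member misses at most $K$ packets of the block and can decode.

The guests receive the coded packets as in Section 4.4. This takes at most $2K+2$ relay duties per member per block, so a member makes fewer than $k+\eta'$ transmissions per block. Blocks are completed at least $\lfloor(k-K)/R\rfloor\ge k+\eta'$ slots apart. The schedule is therefore feasible, and its delay is $\log_2 n+O(k)$. ∎

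## 7 Converse

We first record two facts that hold for both classes of schemes.

Call a scheduled transmission *$\tau$-fresh* if the server makes it after slot $\tau$, or if its sender is the recipient of an earlier $\tau$-fresh transmission. A transmission that is not $\tau$-fresh is a function of $X_\tau$. Induction on $i$ gives the doubling bound.

**Property 3.** *There are at most $s2^{i-1}$ $\tau$-fresh transmissions in slot $\tau+i$. Fewer than $s2^i$ peers have received one by the end of that slot.*

Taking $\tau$ with $X_{\tau+1}\ne X_\tau$ shows that every scheme satisfies
$$D>\log_2(n/s)-1.\tag{5}$$

Now let the source be uniformly random, and consider the run without departures. Let $H_v(t)$ be the entropy of everything that $v$ receives by the end of slot $t$. We measure entropies and dimensions in packets. Define the *redundancy*
$$\rho_v(t,t')=\#\{\text{packets received by }v\text{ in }(t,t']\}-\bigl(H_v(t')-H_v(t)\bigr).$$
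It is nonnegative and additive over consecutive intervals.

**Proposition 7.** *For every integer $L\ge1$ there are arbitrarily large $t$ with*
$$\sum_v\rho_v(t,t+L)\le(n/m+s+1)L.$$

*Proof.* At most $(n+s)T$ packets are sent by slot $T$, and $H_v(T)\ge\lfloor R(T-D)\rfloor$. Hence $\sum_v\rho_v(0,T)\le(n/m+s)T+O(1)$ as $T\to\infty$. Average over consecutive intervals of length $L$. ∎

In a linear scheme we identify a collection of packets with the space of linear forms that it carries. Let $Y_e$ be the space carried by transmission $e$ in the undisturbed run. Say that $e$ *reaches* $v$ by slot $t'$ if some chain of transmissions starts with $e$ and ends at $v$ by slot $t'$, each being made in a later slot by the recipient of the previous one.

**Proposition 8.** *In a linear scheme, replace a set $F$ of transmissions by zero. Let $V$ and $V'$ be the spaces that $v$ receives by slot $t'$ in the undisturbed and disturbed runs. Then*
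$$V\subseteq V'+\sum\{Y_e:\ e\in F\text{ reaches }v\text{ by slot }t'\}.$$

*Proof.* For a transmission in $F$, the difference between its values in the two runs is its undisturbed value. For any other transmission, the difference is the sender's fixed linear map applied to the differences of its inputs. By induction on the slot, every difference seen by $v$ lies in the displayed sum. ∎

### 7.1 Linear Schemes

A packet lost through a departure leaves its recipient short of rank until redundancy arrives. To keep that shortfall away from data that is due, the departed peer must have been scheduled to carry fresh information that reaches the recipient. On average a peer owes this for order $m$ of its packets, and spreading information that widely takes about $\log_2 m$ slots.

*Proof of Theorem 2.* By (5) we may assume $m\ge64$. Assume $n\ge32sm$, and put
$$L=\lfloor m/8\rfloor,\qquad a=\lfloor\log_2(n/4s)\rfloor .$$
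If $D\ge a+L/2$, the theorem follows, since $L/2\ge\log_2m-3$. So suppose $D<a+L/2$.

Choose a large $t$ by Proposition 7, so that $\sum_v\rho_v(t,t+L)\le n/4$. Put $t'=t+L$ and $\tau=t'-D$. Call $v$ *good* if $\rho_v(t,t')<1$ and $v$ has received no $(t-a)$-fresh transmission by slot $t$. Each condition excludes at most $n/4$ peers, so at least $n/2$ peers are good.

At slot $t$, a good peer knows only functions of $X_{t-a}$. At slot $t'$ it knows $X_\tau$. It therefore receives at least
$$R(L-D+a)-1\ge L/4-1\ge L/8$$
packets in $(t,t']$. The server sends at most $sL$ packets in this interval. So the good peers together receive at least $nL/16-sL\ge nL/32$ packets from other peers.

Fix a good peer $v$ that receives $r$ packets in $(t,t']$, of which $y\ge1$ come from a peer $u$. Let $u$ depart just before slot $t+1$. In the notation of Proposition 8,
$$\dim V>H_v(t)+r-1,\qquad \dim V'\le H_v(t)+r-y .$$
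Hence $\dim V-\dim V'>y-1$. The delay guarantee gives $X_\tau\subseteq V'$, so transmissions that are not $\tau$-fresh add nothing to the sum in Proposition 8. Each of the others adds at most one packet of dimension. Thus at least $y$ $\tau$-fresh transmissions of $u$ reach $v$ by slot $t'$.

Let $P$ count the pairs $(e,v)$ in which $e$ is a $\tau$-fresh transmission by a peer, $e$ reaches $v$ by slot $t'$, and the sender of $e$ transmits directly to $v$ during $(t,t']$. Summing over $u$ and over good $v$ gives $P\ge nL/32$.

On the other hand, a transmission in slot $\tau+i$ reaches at most $2^{D-i}$ peers by slot $t'$. Its sender has at most $L$ direct recipients in $(t,t']$. By Property 3,
$$P\le\sum_{i=1}^{D}s2^{i-1}\min(L,2^{D-i})\le s2^{D-1}(\log_2L+3).$$
For the last step, at most $\log_2L+1$ terms have $2^{D-i}\le L$, and the others form a geometric series with sum less than $s2^D$. Therefore
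$$2^D\ge\frac{nL}{16s(\log_2L+3)},$$
which proves the theorem. ∎

### 7.2 Source-Coded Schemes and Isolated Losses

*Proof of Theorem 3.* The upper bound is Proposition 6. For the lower bound assume $n\ge2sKm^2$, and put
$$a=\lfloor\log_2(n/sm)\rfloor,\qquad W=D-a .$$
By (5), $W\ge0$. We may assume $W\le Km$, since otherwise the bound holds. Choose a large $t$ by Proposition 7 with $L=2W+2K$, and put $t_1=t+W+2K$ and $t_2=t+L$.

Discard every peer that receives any of the following:

- a $(t-a)$-fresh transmission by slot $t$;
- a $(t_1-a)$-fresh transmission by slot $t_1$;
- a packet from the server in $(t,t_1]$.

This discards at most $2s2^a+s(W+2K)\le3n/m$ peers. We claim that every remaining peer $v$ has $\rho_v(t,t_2)\ge K$.

At slot $t$, the peer $v$ knows only functions of $X_{t-a}$. By slot $t_1$ it decodes $X_{t-a+2K}$, which has at least $K$ more packets because $R\ge1/2$. So it receives at least $K$ packets in $(t,t_1]$, all from peers. Choose $K$ of them. They are functions of
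$$X_{t_1-a}=X_{t_2-D}.$$
Let $r$ be the number of packets that $v$ receives in $(t,t_2]$.

In a source-coded scheme, let the senders of the chosen packets depart just before slot $t+1$. Departures can only turn symbols into blanks. What $v$ now receives by slot $t_2$ is therefore a function of its unchosen packets in the undisturbed run. Those packets must determine $X_{t_2-D}$, and hence the chosen packets as well. So $H_v(t_2)\le H_v(t)+r-K$.

In a linear scheme that tolerates isolated losses, replace just the chosen packets by zero. Their spaces lie in $X_{t_2-D}\subseteq V'$, so Proposition 8 gives $V\subseteq V'$. Again $H_v(t_2)\le\dim V'\le H_v(t)+r-K$. This proves the claim in both cases.

Since $s+1\le n/m^2$, the choice of $t$ now gives
$$Kn\Bigl(1-\frac3m\Bigr)\le\frac nm\Bigl(1+\frac1m\Bigr)(2W+2K).$$
Thus $2W+2K\ge Km(m-3)/(m+1)\ge K(m-4)$, and
$$D\ge\log_2\frac{n}{sm}+\frac{Km}{2}-3K-1 .\qquad∎$$

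## 8 Conclusion

For a constant number of permanent departures and no repair, the delay cost of continuity is linear in $1/(1-R)$ under source coding and logarithmic under fixed linear network coding. The linear cost identified in [1] thus persists under any code at the server. Coding at the peers reduces it exponentially, without any peer changing what it computes.

The construction is meant to establish this limit. Its constants and field are large, and some guests have high download rates. We have not determined the best coefficient of $\log_2 m$, or whether a server of unit capacity suffices. It also remains open whether a fixed linear code achieves the same delay under the departure blocks of [1], where many separated peers may leave together.

## Appendix: Proof of Proposition 1

**Assigning the peers.** Each direction has $N/k^2$ lines in total. The collector and mixer heaps of one crew therefore use $8K\cdot(N/k^2)\cdot2k^2=16KN$ guests. Its pipelines use fewer than $16(K+1)N$. All crews together need at most $\gamma N$ guests, where $\gamma=32(K+1)^2$.

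Form $\lfloor n/(k^5(k+\gamma))\rfloor$ clusters. Each contributes $k^5$ to $N$. If $n\ge k^5(k+\gamma)^2$, the number of guests lies between $\gamma N$ and $(\gamma+1)N$. So the crews can be staffed, and each batch has at most $\gamma+1$ guests.

An epoch has at most $32KJ\le8k$ data packets, so each class has at most $8kN$ relay duties per epoch. A class has at least $kN/(2K+2)$ members. Each member therefore makes at most
$$\eta=16(K+1)(\gamma+1)$$
relay transmissions per epoch.

**Choosing the parameters.** Assign a *stage* to every transmission of a frame other than those of the server and the pipelines. Relay transmissions have stage zero. The others are numbered in the order of Sections 4.2 and 4.3, one heap level per stage, so that each has a higher stage than those it depends on. A given role has the same stage in every frame, and the highest stage is $\Gamma=O(\log k)$. Put
$$Q=32K+2\eta,\qquad\Lambda=(\Gamma+1)(Q+1).$$
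By (2), $B=O_K(\log k)$. Let $k$ be the least prime for which
$$J=\lfloor k/4K\rfloor\ge m(B+\eta).\tag{6}$$
Then $k=O_K(m\log m)$. Hence $\Lambda,B=O_K(\log m)$ and $k^5(k+\gamma)^2\le c_Km^8$.

**Launching the frames.** Number the frames of all epochs consecutively by $f=0,1,\dots$, and put
$$\theta=\frac{32K(J-B)}{RJ}.$$
By (6) and $R\ge1/2$,
$$32K+\eta/J\le\theta\le64K .$$

Suppose frame $f$ contains source data and is frame $j$ of its epoch. It is preceded by $R\theta f+32KjB/J$ source packets. Its own packets therefore reach the server between times $\theta f$ and $\theta f+64K(B+1)+1$.

The server launches frame $f$ at slot $\lceil\theta f\rceil+64K(B+1)+1$. It feeds the $2K+2$ pipelines of the frame's crew for $20K$ consecutive slots. These intervals are disjoint for different frames, so the server's upload limit is respected. The pipelines finish before slot
$$T_f=\lceil\theta f\rceil+T,$$
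where $T\le\log_2 n+O_K(B)$ does not depend on $f$.

**Scheduling the remaining transmissions.** Release a transmission of frame $f$ and stage $i$ at slot $T_f+i(Q+1)$. Each peer makes its transmissions in order of release, one per slot. This schedule is computed in advance and does not depend on departures.

In any $y$ consecutive slots, a given role is released at most $y/\theta+1$ times. The relay transmissions released in those slots come from at most $y/(\theta J)+2$ epochs. By Property 2, the number of transmissions released at a member is at most
$$32K\Bigl(\frac y\theta+1\Bigr)+\eta\Bigl(\frac y{\theta J}+2\Bigr)\le y+Q .$$
The same bound holds for a guest in a collector or mixer heap, which makes at most three transmissions per frame.

Apply this bound from the start of a peer's busy period up to the release of a transmission. It shows that the transmission is made at most $Q$ slots after its release. Each stage of a frame is therefore complete before the next is released, and the whole frame is complete before slot $T_f+\Lambda$.

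Since $T_{f+\Lambda}\ge T_f+\Lambda$, assertion (i) holds. A packet of frame $f$ arrives no earlier than time $\theta f$, and all frames up to $f+B$ are complete by slot
$$T_{f+B}+\Lambda\le\theta f+\log_2 n+O_K(\log m).$$
This proves (ii). ∎
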